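# The Price of Packet Losses in Non-Convex Federated Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper determines how much packet losses slow down Federated Learning (FL) when the objective is smooth but not convex. For strongly convex objectives, it is known that the server can reweight the updates it receives and still learn the optimal model. We show that, without convexity, matching lossless training can require full reliability. Consider $K$ clients, loss probability $p$, and $Q$ gradient evaluations per client and time slot. Obtaining the model produced by $T$ rounds of lossless `FedAvg`, or merely a model with an equally small loss, takes $\Theta(T\min\{\log K,\,1+T/(Q\log K)\})$ slots in the worst case. For $T\gg Q\log^2K$, the cost is $(1+o(1))\,T\log K/\log(1/p)$, so retransmitting until every client is heard is optimal, including the constant. This remains true with client memory, local steps, and packets of unlimited size. For $Q\log K\ll T\ll Q\log^2K$, a new algorithm, `RPGA-PL`, beats retransmission by an unbounded factor. It attains the optimal constant when $Q=K^{o(1)}$.**

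***Index Terms*—Federated Learning, Packet Loss, Non-Convex Optimization, Lower Bounds.**

## I. Introduction

In Federated Learning (FL) [1], a server trains a model by repeatedly averaging the updates of $K$ clients. On wireless networks some updates are lost, and the server must either wait for them or proceed without them. Waiting is expensive. If each exchange fails with probability $p$, automatic repeat request (ARQ) needs about $\log K/\log(1/p)$ attempts before all clients are heard.

Proceeding without the lost updates may bias the model, and the authors of [2] allocate radio resources to limit this effect. Rodio *et al.* [3] showed that a reweighted aggregation rule, `UPGA-PL`, removes the bias and converges to the same model as lossless `FedAvg`. They argued that high transmission reliability may therefore be the wrong target for FL. Their proof requires strong convexity, but their experiments with a neural network suggest a more general phenomenon.

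Existing non-convex analyses with missing updates [4]–[6] do not settle this point. They guarantee a small gradient, which says little about which stationary point is reached or how good it is. This paper addresses the question of *how long it takes, over lossy channels, to obtain the model that lossless `FedAvg` would have produced, or any model that is as good*.

Waiting for everybody appears wasteful. The last client has weight $1/K$, and smoothness lets the server predict its update and correct the prediction later. We show that this intuition is right for training runs of up to about $\log^2K$ rounds, and wrong for longer ones.

Our contributions are the following:

- We propose `RPGA-PL`, which postpones retransmissions and uses them to refine the whole trajectory. Each refinement reduces the error bound by a factor close to $\sqrt K$.
- We prove a trade-off between waiting and computing that every protocol must obey. It shows that ARQ is asymptotically optimal for long non-convex runs, even when the goal is only to match the training loss.
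- We combine the two results to determine the optimal training time up to constant factors, and with the exact constant on both sides of the transition. We also show that convexity removes the logarithmic slowdown.

## II. Problem Description and Background

The clients $\mathcal K=\{1,\dots,K\}$ hold objectives $F_k:\mathbb R^n\to\mathbb R$. The global objective is $F=\sum_k\alpha_kF_k$, with positive weights that sum to one. Let $\Delta_t^k(\boldsymbol w)$ be the *pseudo-gradient* of client $k$ in round $t$, i.e., the displacement produced by its $E$ local steps from $\boldsymbol w$. We fix the seeds that select the batches, so that $\Delta_t^k$ is a deterministic map. From a known initial model $\boldsymbol w_1$, lossless `FedAvg` computes

$$\boldsymbol w_{t+1}=\Phi_t(\boldsymbol w_t):=\boldsymbol w_t+\sum_{k\in\mathcal K}\alpha_k\Delta_t^k(\boldsymbol w_t),\qquad t=1,\dots,T.\tag{1}$$

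We reserve the word *round* for an iteration of (1). Time on the lossy network is measured in *slots*. Each slot allows one exchange with every client, and $\xi_\tau^k\in\{0,1\}$ indicates whether the exchange with client $k$ succeeds in slot $\tau$.

**Definition 1.** In a *standard protocol*, the server sends each client at most $Q$ requests $(t,\boldsymbol w)$ per slot. It obtains the answers $\Delta_t^k(\boldsymbol w)$ if $\xi_\tau^k=1$, and nothing otherwise.

In an *extended protocol*, clients have unlimited memory, and everybody knows the past and current values of $\xi$. In each slot:

1. The server reliably sends arbitrary messages to the clients.
2. Each client makes at most $Q$ adaptive queries to an oracle returning $F_k(\boldsymbol w)$ and $\nabla F_k(\boldsymbol w)$.
3. Each client sends a message of arbitrary length, which arrives if and only if $\xi_\tau^k=1$.

Protocols may be randomized. After $N$ slots, the server outputs a model $\hat{\boldsymbol w}$.

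Standard protocols with $Q=1$ have the per-client cost of `FedAvg`. Extended protocols also cover local steps, error feedback, delayed updates, and erasure codes across slots.

We compare protocols in the following *basic setting*. The weights are $\alpha_k=1/K$, and exchanges fail independently with probability $p=1-q\in(0,1)$. The functions $F_k$ are $L$-smooth and $G$-Lipschitz, in arbitrary dimension. The reference run uses $\Delta_t^k=-\eta\nabla F_k$, with $h:=\eta L\in(0,1]$. Logarithms are natural, and $\lambda:=\log(1/p)$.

**Definition 2.** $N_{\rm model}$ is the least $N$ for which a standard protocol achieves

$$\|\hat{\boldsymbol w}-\boldsymbol w_{T+1}\|\le\varepsilon G/L$$

with probability at least $2/3$ on every instance of the basic setting. $N_{\rm loss}$ is defined in the same way for the requirement

$$F(\hat{\boldsymbol w})\le F(\boldsymbol w_{T+1})+\varepsilon G^2/L .$$

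Since $F$ is $G$-Lipschitz, $N_{\rm loss}\le N_{\rm model}$.

ARQ reproduces (1) exactly. The duration of one round is distributed as $\lceil\max_kX_k/\lambda\rceil$, with independent unit exponentials $X_k$. A union bound gives $\mathbb E(\max_kX_k-\log K)_+\le1$, so Markov's inequality yields

$$N_{\rm model}\le T\Big(1+\frac{\log K+3}{\lambda}\Big).\tag{2}$$

`UPGA-PL` [3] instead spends one slot per round. If client $k$ has loss probability $p_k$, its update receives weight $\alpha_k/(1-p_k)$. The variance added by the channel is then governed by [3, Lemma 1]

$$V:=\sum_{k\in\mathcal K}\alpha_k^2\frac{p_k}{1-p_k}.\tag{3}$$

Strong convexity damps this noise, whereas a non-convex objective may amplify it in every round.

The closest results on simulating a lossless computation come from interactive coding. Rajagopalan and Schulman [7] simulate any protocol on a noisy star with overhead $O(\log K)$. Braverman *et al.* [8] prove that the optimal overhead is $\Theta(\log K/\log\log K)$ for one-bit messages and unlimited computation. Their hard task is pointer chasing. It does not transfer to smooth averaging: we will see that enough computation reduces the overhead of `FedAvg` to a constant.

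In optimization, lower bounds such as [9] concern the worst-case time to reach a small gradient. The work [10] studies reproducibility for convex objectives under inexact oracles. To the best of our knowledge, no previous result determines $N_{\rm model}$ or $N_{\rm loss}$.

## III. Proposed Algorithm and Its Analysis

Collecting one update from every client takes order $\log K$ slots. Collecting $B\gg\log K$ updates from every client takes only about $B/q$ slots, provided that the $B$ models are already known. Retransmissions are thus cheap when they are postponed and grouped.

Refined Pseudo-Gradient Aggregation (`RPGA-PL`) exploits this fact through $j$ *passes*. Pass $i$ starts from $\hat{\boldsymbol w}_1^i=\boldsymbol w_1$ and simulates the first $T_i$ rounds by

$$\hat{\boldsymbol w}_{t+1}^i=\hat{\boldsymbol w}_t^i+\sum_{k\in\mathcal K}\alpha_k\boldsymbol c_t^{k,i-1}+\sum_{k\in\mathcal P}\frac{\alpha_k}{1-p_k}\Big(\Delta_t^k(\hat{\boldsymbol w}_t^i)-\boldsymbol c_t^{k,i-1}\Big).\tag{4}$$

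Here $\mathcal P$ is the set of clients heard in the current slot. The control variates are $\boldsymbol c_t^{k,i}=\Delta_t^k(\hat{\boldsymbol w}_t^i)$ for $t\le T_i$, and zero otherwise, with $T_0=0$. The first pass is therefore `UPGA-PL`.

The rounds are divided into blocks of length $B$. *Task* $(i,b)$ executes block $b$ of pass $i$. It is *ready* when tasks $(i,b-1)$ and $(i-1,b)$, if they exist, are complete.

**Algorithm 1:** `RPGA-PL`

**Input:** Initial model $\boldsymbol w_1$; weights $\{\alpha_k\}$; loss probabilities $\{p_k\}$; pass lengths $T_1\le\dots\le T_j=T$; block length $B$.

1. **while** some task is incomplete **do** one *stage*:
2. &emsp;Select $Q$ ready tasks, or all of them if there are fewer.
3. &emsp;**for** each selected task $(i,b)$, in the same slots, **do**
4. &emsp;&emsp;**for** each round $t\le T_i$ of block $b$ **do**
5. &emsp;&emsp;&emsp;Send $(t,\hat{\boldsymbol w}_t^i)$ to all clients and apply (4).
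6. &emsp;&emsp;**while** some $\boldsymbol c_t^{k,i}$ of this block is missing **do**
7. &emsp;&emsp;&emsp;Ask each client for one of its missing updates.

**Output:** $\hat{\boldsymbol w}_{T+1}^j$.

Rule (4) combines the weights of [3] with control variates in the style of SVRG [11] and FedVARP [6]. Here the control variate comes from the *same round of the previous pass*. Repeated refinement of a trajectory is a classical idea for differential equations, used in parareal methods [12] and in recursive randomized solvers [13].

### A. Convergence Analysis

The algorithm is analyzed under hypotheses more general than the basic setting.

**Assumption 1.** *The variables $\xi_\tau^k$ are independent, and $\mathbb P(\xi_\tau^k=0)=p_k\in(0,1)$. Let $q_{\min}=\min_k(1-p_k)$.*

**Assumption 2.** *Each $\Delta_t^k$ is $h$-Lipschitz and bounded in norm by $hD$. Each $\Phi_t$ is $A$-Lipschitz, with $A\ge1$.*

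One can always take $A=1+h$. In the basic setting $D=G/L$, and $A=1$ is allowed if $F$ is convex. Assumption 2 also covers $E$ local steps on $L$-smooth, $G$-Lipschitz batch losses, with $h=(1+\eta L)^E-1$ and $hD=\eta EG$.

**Theorem 1** (Reproducing the lossless run; proof in Appendix A)**.** *Let Assumptions 1–2 hold, and let $\theta\in(0,1)$. Set*

$$\gamma=A^2+\frac{4Vh^2}{\theta},\qquad W_0=\frac{\log(1/\theta)}{\log\gamma},\qquad T_i=\min\{T,\lceil iW_0\rceil\},$$

*and take $j\ge T/W_0$. For every pass $i$ and every $t\le T_i+1$,*

$$\mathbb E\|\hat{\boldsymbol w}_t^i-\boldsymbol w_t\|^2\le\theta^i\gamma^{t-1}D^2.\tag{5}$$

*With probability at least $1-1/K$, the number of slots is at most*

$$\frac1{q_{\min}}\Big(1+\sqrt{\tfrac{2\log K}{B}}\Big)^2\Big(\frac1Q\sum_{i=1}^jT_i+T+2jB\Big).\tag{6}$$

### B. Optimality

From now on we work in the basic setting and let $K\to\infty$. The parameters $p$, $h$, and an exponent $a\ge1$ are fixed. Implicit constants may depend on all fixed parameters, and $x\ll y$ means $x/y\to0$.

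Our main technical result is the following lower bound.

**Theorem 2** (Waiting versus computing; proof in Appendix B)**.** *Fix $\beta\in(0,1)$ and $\delta\in(0,1/2]$, and let*

$$r=\Big\lfloor\frac{\beta\log K}{\lambda}\Big\rfloor,\qquad W=\Big\lceil\frac{\log(T^3K^{(1+\beta)/2})}{\log(1+(1-\delta)h)}\Big\rceil .$$

*Put $\nu=qQ$ for standard protocols and $\nu=Q$ for extended protocols. There is a constant $c>0$ with the following property. Let $2c\log K\le T\le K^a$ and $Q\le K^a$. Suppose that a protocol with $N$ slots violates at least one of the inequalities*

$$T-c\log K\le\underbrace{\frac Nr}_{\text{waiting}}+\underbrace{\sqrt{2(1+4\delta)\,\nu WN}}_{\text{recomputing}},\tag{7}$$

$$N\ge\frac rW\,(T-c\log K).\tag{8}$$

*Then there is an instance of dimension $O(T)$ on which $F(\boldsymbol w_{T+1})\le\inf F+o(G^2/L)$, while, with probability $1-o(1)$,*

$$F(\hat{\boldsymbol w})>F(\boldsymbol w_{T+1})+\frac{G^2}{20L}.$$

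Together, the two theorems answer the question of Section I.

**Theorem 3** (The price of packet losses; proof in Appendix C)**.** *There is a constant $C$ such that the following holds for $C\log K\le T\le K^a$, $1\le Q\le K^a$, and $K^{-a}\le\varepsilon\le1/20$. Let $N^*$ denote either $N_{\rm model}$ or $N_{\rm loss}$.*

*(i) Throughout this range,*

$$N^*=\Theta\Big(T\min\Big\{\log K,\;1+\frac{T}{Q\log K}\Big\}\Big).\tag{9}$$

*(ii) If $T\gg Q\log^2K$, then ARQ is asymptotically optimal:*

$$N^*=(1+o(1))\,\frac{T\log K}{\log(1/p)}.\tag{10}$$

*(iii) If $Q\log K\ll T\ll Q\log^2K$ and $Q=K^{o(1)}$, then `RPGA-PL` is asymptotically optimal:*

$$N^*=(1+o(1))\,\frac{T^2\log(1+\eta L)}{(1-p)\,Q\log K}.\tag{11}$$

*(iv) If the instances are restricted to convex $F$, then $N^*=O(T)$, already for $Q=1$.*

*Statements (i) and (ii) also hold when extended protocols are allowed.*

### C. Discussion

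*a) Reliability is optimal for long non-convex runs:* On the instances of Theorem 2, lossless `FedAvg` essentially finds the global optimum. In regime (ii), any protocol that saves a fixed fraction of the ARQ time is left, on some instance, with at least $1/5-o(1)$ of the initial optimality gap. The conclusion of [3] therefore cannot be extended to all smooth objectives, whatever the aggregation rule. Large heterogeneity is not the cause, since the clients' gradients in our instances differ by $o(G/K)$ everywhere.

*b) The transition at $\log^2K$:* Take $Q=1$. Averaging reduces the error of a pass by about $\sqrt K$, which offsets order $\log K$ rounds of amplification. A run of length $T$ thus needs order $T/\log K$ passes. ARQ costs as much as order $\log K$ passes, and the two costs meet when $T$ is of order $\log^2K$.

*c) Computation can replace reliability:* By (9), a constant slowdown is possible if and only if $Q=\Omega(T/\log K)$. The lower bound must therefore account for time and gradient evaluations together.

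*d) Scope:* The lower bound is a worst-case statement in exact arithmetic, and its instances have exponentially fine features. It does not predict the behavior of a particular neural network. It also does not cover data replication or communication between clients. `RPGA-PL` needs the loss probabilities, as `UPGA-PL` does, and stores $O(KT)$ updates at the server.

## IV. Conclusions

This paper determined the cost of matching lossless `FedAvg` over lossy channels. For convex objectives the slowdown is at most constant. For smooth non-convex objectives it grows with the length of the run until it reaches the cost of waiting for every client, which is then optimal. Matching the training loss is asymptotically as hard as reproducing the model itself. The exact constant when $T$ is of order $Q\log^2K$ remains open. It would also be useful to identify properties of practical models that exclude the instability used in our lower bound.

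## Appendix

### A. Proof of Theorem 1

*Error.* We use induction on $i$ and then on $t$. The case $t=1$ is immediate. Condition on all slots before the one in which (4) is applied. Then $\hat{\boldsymbol w}_{t+1}^i$ has mean $\Phi_t(\hat{\boldsymbol w}_t^i)$ and total variance

$$\sum_k\alpha_k^2\frac{p_k}{1-p_k}\big\|\Delta_t^k(\hat{\boldsymbol w}_t^i)-\boldsymbol c_t^{k,i-1}\big\|^2.\tag{12}$$

If $t\le T_{i-1}$, then (12) is at most $Vh^2\|\hat{\boldsymbol w}_t^i-\hat{\boldsymbol w}_t^{i-1}\|^2$. By induction, its expectation is at most

$$2Vh^2(\theta^i+\theta^{i-1})\gamma^{t-1}D^2\le4Vh^2\theta^{i-1}\gamma^{t-1}D^2 .$$

If $T_{i-1}<t\le T_i$, then (12) is at most $Vh^2D^2$. In this case $t-1\ge(i-1)W_0$, so $\theta^{i-1}\gamma^{t-1}\ge1$ and the same final bound holds. Therefore

$$\mathbb E\|\hat{\boldsymbol w}_{t+1}^i-\boldsymbol w_{t+1}\|^2\le\Big(A^2+\frac{4Vh^2}\theta\Big)\theta^i\gamma^{t-1}D^2=\theta^i\gamma^tD^2 .$$

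*Number of stages.* We use the usual greedy scheduling argument [14]. There are at most $\sum_iT_i/B+j$ tasks, and a chain of dependent tasks has length at most $j+T/B$. Each stage either completes $Q$ tasks or shortens the longest remaining chain. Hence the number $S$ of stages, which is deterministic, satisfies

$$S\le\frac{1}{BQ}\sum_iT_i+2j+\frac TB.\tag{13}$$

*Duration.* A stage is over once each client has had $B$ successful exchanges. Let $x\in(0,1)$ and $s=xq_{\min}$. The waiting time for one success of client $k$ has moment generating function

$$\Big(1-\frac{1-e^{-s}}{1-p_k}\Big)^{-1}\le\frac1{1-x}\le e^{x/(1-x)}.$$

Given the past, the duration $Y$ of a stage thus satisfies $\mathbb Ee^{sY}\le Ke^{Bx/(1-x)}$. By Markov's inequality, except with probability $K^{-S}$, the $S$ stages last at most

$$\frac S{q_{\min}}\Big(\frac{2\log K}x+\frac B{1-x}\Big).$$

For the best $x$, this equals

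$$\frac S{q_{\min}}\big(\sqrt B+\sqrt{2\log K}\big)^2.\tag{14}$$

Combining (13) and (14) gives (6). □

### B. Proof of Theorem 2

Hiding random directions that must be discovered in order is a standard technique for oracle lower bounds [15]–[17]. A single chain of such directions is too short for our purpose, because smoothness and averaging shrink the scale polynomially in $K$ at every link. We use a triangular array, indexed by rounds and scales, and show that its entries must be paid for by waiting or by additional queries.

By rescaling, assume $L=G=1$, so that $\eta=h$. Throughout, $K$ is sufficiently large. A violation of (7) or (8) implies $N<rT$, so $N$ is polynomial in $K$.

**The instance.** Set

$$g=1+(1-\delta)h,\qquad\Lambda=g^W,\qquad R=\frac{K^{(1-\beta)/2}}T,\qquad\rho=\frac1{KT^3}.$$

The definition of $W$ gives

$$R\Lambda\ge KT^2.\tag{15}$$

Let $J=\lfloor(T-c_1\log K)/W\rfloor$, where the constant $c_1$ is chosen in Lemma 1. Since $W=O(\log K)$, we can choose $c$ such that $c_1\log K+2W\le c\log K$. Then $J\ge2$ and

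$$T':=(J-1)W\ge T-c\log K.\tag{16}$$

A model is $\boldsymbol w=(x,\boldsymbol y^1,\dots,\boldsymbol y^J,\boldsymbol z)$, where $x\in\mathbb R$ and the other components lie in $\mathbb R^m$. We take $m=\lceil c_2\log K\rceil$, with $c_2$ large enough for the polynomial-size union bounds below. The dimension is $O(T)$, and $\boldsymbol w_1=\boldsymbol 0$.

The coordinate $x$ acts as a clock. Define $x_1=0$ and $x_{t+1}=x_t+(h/T)\cos x_t$. For $t\le T+1$, these numbers lie in $[0,1]$ and have gaps of at least $h/(2T)>2\rho$.

A *gate* is a pair $(t,s)$ with $1\le s<J$ and $1\le t\le sW$. We call $s$ its *level*. There are at most $T^2$ gates. The *predecessors* of a pair $(t,s)$ are the gates $(t',s')$ with $t'<t$ and $s'<s$, written $(t',s')\prec(t,s)$.

For each client and gate, draw $\boldsymbol v_{t,s}^k\sim\mathcal N(0,I_m/m)$. Also draw a uniform unit vector $\boldsymbol u\in\mathbb R^m$. All these vectors are independent. For $s\le J$ and $t\le sW$, define

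$$\rho_{t,s}=\rho\,g^{t-sW}\le\rho,\qquad\boldsymbol\mu_{t,s}=\frac{\rho_{t,s}}R\sum_{(t',s')\prec(t,s)}\ \sum_{k}\boldsymbol v_{t',s'}^k.\tag{17}$$

Fix a smooth function $\chi:[0,\infty)\to[0,1]$ that equals one on $[0,1/2]$ and zero on $[1,\infty)$. For each gate, put

$$P_{t,s}(\boldsymbol w)=(x-x_t,\ \boldsymbol y^s-\boldsymbol\mu_{t,s},\ \boldsymbol y^{s+1},\dots,\boldsymbol y^J),$$

$$f_{t,s}^k(\boldsymbol w)=-\chi\Big(\frac{\|P_{t,s}(\boldsymbol w)\|}{\rho_{t,s}}\Big)\,\frac K{hR}\sum_{s'>s}\rho_{t+1,s'}\langle\boldsymbol v_{t,s}^k,\boldsymbol y^{s'}\rangle .$$

The *region* of the gate is $\{\|P_{t,s}\|\le\rho_{t,s}\}$. One further term, the *lock*, is shared by all clients:

$$P_*(\boldsymbol w)=(x-x_{JW},\ \boldsymbol y^J-\boldsymbol\mu_{JW,J},\ \boldsymbol z),\qquad f_*(\boldsymbol w)=-\chi\Big(\frac{\|P_*(\boldsymbol w)\|}\rho\Big)\frac\rho T\langle\boldsymbol u,\boldsymbol z\rangle .$$

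Its region is $\{\|P_*\|\le\rho\}$. We identify the lock with the pair $(JW,J)$, so that every gate is one of its predecessors.

Finally, let $H(b)$ equal $1-b^2/2$ on $[0,1]$, $(2-b)^2/2$ on $[1,2]$, and zero for $b\ge2$. The function $H(\|\cdot\|)$ is $1$-smooth and $1$-Lipschitz. Define

$$\Psi(\boldsymbol z)=\tfrac14H(\|\boldsymbol z\|)-\tfrac1{16}H(2\|\boldsymbol z-2\boldsymbol u\|).$$

We call its second term the *well*, with region $\{\|\boldsymbol z-2\boldsymbol u\|\le1\}$. The local objectives are

$$F_k(\boldsymbol w)=-\frac{\sin x}T+\frac{1-\delta}{T^2}\sum_{s=1}^JH(T\|\boldsymbol y^s\|)+\Psi(\boldsymbol z)+f_*(\boldsymbol w)+\sum_{\text{gates}}f_{t,s}^k(\boldsymbol w).\tag{18}$$

Call the draw *regular* if every $\|\boldsymbol v_{t,s}^k\|\le2$ and every double sum in (17) has norm at most $2T\sqrt K$. A standard Gaussian vector in $\mathbb R^m$ has norm above $2\sqrt m$ with probability at most $e^{-m/2}$. Hence the draw is regular with probability $1-o(1)$.

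**Lemma 1.** *For a regular draw, every $F_k$ is $1$-smooth and $1$-Lipschitz. Both $\inf F$ and $F(\boldsymbol w_{T+1})$ equal $-1/16+O(1/T)$, and $F(\boldsymbol w_1)=1/4+O(1/T)$. Outside the region of the well, $F\ge-O(1/T)$.*

*Proof of Lemma 1.* Each gate term has the form $\chi(\|P\|/\rho_{t,s})\langle\boldsymbol b,P\rangle$. Since $\sum_{s'>s}\rho_{t+1,s'}\le4\rho_{t,s}/\Lambda$, inequality (15) gives

$$\|\boldsymbol b\|\le\frac{8K\rho_{t,s}}{hR\Lambda}\le\frac{8\rho_{t,s}}{hT^2}.$$

Its value, gradient, and Hessian have norms $O(\|\boldsymbol b\|\rho_{t,s})$, $O(\|\boldsymbol b\|)$, and $O(\|\boldsymbol b\|/\rho_{t,s})$, with constants depending only on $\chi$. The same estimates apply to the lock, with radius $\rho$ and $\|\boldsymbol b\|=\rho/T$.

Regions belonging to different rounds are disjoint, so at most $T$ of these terms are nonzero at any point. Together they have value $O(1/T)$, gradient $O(\rho/T)$, and Hessian norm $O(1/T)\le\delta$.

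The remaining terms of (18) act on separate components. They form a $(1-\delta)$-smooth function, because $\Psi$ is $1/2$-smooth and $\delta\le1/2$. Their gradient has norm at most $3/8+O(T^{-1/2})$. This proves the first claim.

We next show by induction that, for $t\le JW$, the lossless iterate satisfies

$$x=x_t,\qquad\boldsymbol z=\boldsymbol 0,\qquad\boldsymbol y^s=\boldsymbol\mu_{t,s}\ \text{ for all } s \text{ with } sW\ge t.\tag{19}$$

This is true at $t=1$. Suppose that it holds at some $t<JW$. For every gate $(t,s)$,

$$\|P_{t,s}(\boldsymbol w_t)\|\le\sum_{s'>s}\|\boldsymbol\mu_{t,s'}\|\le\frac{2\rho_{t,s}}\Lambda\cdot\frac{2T\sqrt K}R<\frac{\rho_{t,s}}2 .$$

The cutoffs of round $t$ therefore equal one near $\boldsymbol w_t$, and all other cutoffs vanish there. In particular, the clock moves to $x_{t+1}$ and $\boldsymbol z$ stays zero.

Moreover, $\|\boldsymbol\mu_{t,s}\|\le2\rho T\sqrt K/R\le1/T$, so these components lie in the first quadratic piece of $H$. For $sW\ge t+1$, the gradient step maps $\boldsymbol y^s$ to

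$$g\,\boldsymbol\mu_{t,s}+\frac{\rho_{t+1,s}}R\sum_{\substack{s'<s\\(t,s')\text{ a gate}}}\sum_k\boldsymbol v_{t,s'}^k=\boldsymbol\mu_{t+1,s}.$$

This proves (19).

In round $JW$, the lock moves $\boldsymbol z$ to $(h\rho/T)\boldsymbol u$. The clock then leaves the regions of all gates and of the lock. From then on, $\boldsymbol z=\zeta\boldsymbol u$ with $0<\zeta\le2$, and each round increases $\zeta$ by an amount between

$$\tfrac h4\min\{\zeta,2-\zeta\}\qquad\text{and}\qquad\tfrac h2(2-\zeta).$$

Thus $\zeta$ grows geometrically until it reaches one, and afterwards $2-\zeta$ decreases geometrically. For a suitable constant $c_1$, we have $2-\zeta\le1/T$ after $c_1\log K$ rounds. At least this many rounds remain, by the choice of $J$.

All terms of (18) other than $\Psi$ sum to $O(1/T)$, uniformly in $\boldsymbol w$. Finally, $\min\Psi=\Psi(2\boldsymbol u)=-1/16$, $\Psi(\boldsymbol 0)=1/4$, and $\Psi\ge0$ outside the region of the well. □

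**The censored run.** We regard a standard protocol as an extended protocol in which a client makes its queries only in successful slots. For either kind of protocol, we define an auxiliary run with the same random coins and losses, but a modified oracle. On inconsistent answers the protocol may behave arbitrarily, within its query limits.

The following notions are defined recursively over the slots.

- A gate is *available* in slot $\tau$ if all its predecessors are released in slot $\tau$.
- The oracle answers according to (18), after deleting the well, the lock, and all unavailable gates.
- A query that lies in the region of an available gate has *type* $(t,s)$, where $(t,s)$ is the available gate of highest level whose region contains it. The round $t$ is unique, by the clock.
- A client has *reached* gate $(t,s)$ once it has made a query of type $(t,s')$ with $s'\ge s$.
- Let $\sigma_{t,s}$ be the first slot by whose end at least $(1-\delta)K$ clients have reached $(t,s)$, or $\infty$ if there is none. The gate is *released* in slot $\tau$ if $\sigma_{t,s}\le\tau-r$.

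Since $r\ge1$, availability depends only on earlier slots.

**Lemma 2.** *Suppose that the censored run makes at most $KM$ queries, and that every gate is released in slot $N$. Then*

$$T'\le\frac Nr+\sqrt{\frac{2WM}{1-\delta}}\qquad\text{and}\qquad N\ge\frac{rT'}W.$$

*Proof of Lemma 2.* Call a gate $(t,s)$ *slow* if some query of type $(t,s')$ with $s'>s$ is made in a slot $\tau\le\sigma_{t,s}$. In that case $(t,s')$ is available in slot $\tau$, so

$$\sigma_{t',s}\le\sigma_{t,s}-r\qquad\text{for every }t'<t.$$

At a fixed level, the times $\sigma_{t,s}$ of the slow gates are therefore at least $r$ apart. They lie in $[1,N-r]$, so there are at most $N/r$ of them.

If $(t,s)$ is not slow, at least $(1-\delta)K$ clients have made a query of type exactly $(t,s)$. Level $s$ has $sW$ gates, and each query has at most one type. Hence

$$\frac M{1-\delta}\ge\sum_{s=1}^{J-1}\Big(sW-\frac Nr\Big)_+\ge\frac1W\int_0^{T'}\Big(b-\frac Nr\Big)_+db=\frac{(T'-N/r)_+^2}{2W}.$$

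This is the first inequality.

For the second, no client can reach $(s+1,s+1)$ before $(s,s)$ is released. Thus $\sigma_{s+1,s+1}\ge\sigma_{s,s}+r$. Together with $\sigma_{J-1,J-1}\le N-r$, this gives $N\ge(J-1)r$. □

**Lemma 3.** *With probability $1-o(1)$, the censored run has both of the following properties.*

*(a) No query lies in the region of a gate, or of the lock, while one of its predecessors is unreleased.*

*(b) Neither a query nor the output lies in the region of the well.*

*Proof of Lemma 3.* Fix a slot $\tau$ and a gate $(t,s)$. Let $\mathcal U$ be the set of clients that have not reached $(t,s)$ by the end of slot $\tau-r$, and whose exchanges fail in all slots strictly between $\tau-r$ and $\tau$. Slots with non-positive indices are ignored.

If $(t,s)$ is unreleased in slot $\tau$, more than $\delta K$ clients satisfy the first condition. Given the run up to slot $\tau-r$, each satisfies the second independently, with probability at least $p^r\ge K^{-\beta}$. By Chernoff's bound,

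$$\mathbb P\Big((t,s)\text{ unreleased in slot }\tau,\ |\mathcal U|<\tfrac\delta2K^{1-\beta}\Big)\le e^{-\delta K^{1-\beta}/8}.\tag{20}$$

The sum of (20) over all slots and gates is $o(1)$. Note also that $\frac\delta2K^{1-\beta}-1\ge9R^2$.

Now fix a client $k$ and a set $\mathcal S\subseteq\mathcal K\setminus\{k\}$ with $|\mathcal S|\ge9R^2$. Let $\mathcal E_{\mathcal S}$ be the event that $(t,s)$ is unreleased in slot $\tau$ and $\mathcal U\setminus\{k\}=\mathcal S$. On this event, replace the vectors $\{\boldsymbol v_{t,s}^l\}_{l\in\mathcal S}$ by arbitrary values, keeping all other randomness fixed.

A vector $\boldsymbol v_{t,s}^l$ can affect an answer, or the type of a query, in only two ways. One is through the center of an available gate that has $(t,s)$ as a predecessor, which is impossible while $(t,s)$ is unreleased. The other is through a query with which client $l$ reaches $(t,s)$.

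By induction over the queries, the run is therefore unchanged through slot $\tau-r$. It follows that $\mathcal U$, and the status of every gate through slot $\tau$, are unchanged. In the remaining slots up to $\tau$, only clients in $\mathcal S$ can receive different answers. They deliver no message before the queries of slot $\tau$ are made. Hence $\mathcal E_{\mathcal S}$ does not depend on the replaced vectors and, on this event, neither do the queries of client $k$ in slot $\tau$.

Consider one such query, and a gate or lock $(t',s')$ that has $(t,s)$ as a predecessor. Membership in its region requires $\|\boldsymbol y^{s'}-\boldsymbol\mu_{t',s'}\|\le\rho_{t',s'}$. By (17), the vector

$$\sum_{l\in\mathcal S}\boldsymbol v_{t,s}^l\sim\mathcal N\big(0,\,|\mathcal S|I_m/m\big)$$

must then lie in a ball of radius $R$ determined by the other randomness. Its density is at most $(m/(2\pi|\mathcal S|))^{m/2}$, and the ball has volume at most $(2\pi eR^2/m)^{m/2}$. The conditional probability is thus at most

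$$(eR^2/|\mathcal S|)^{m/2}\le e^{-m/2}.$$

The events $\mathcal E_{\mathcal S}$ are disjoint, so summing over $\mathcal S$ costs no extra factor. A union bound over the $O(NKQT^4)$ choices of query, target region, and predecessor proves (a).

The censored run is independent of $\boldsymbol u$. The condition $\|\boldsymbol z-2\boldsymbol u\|\le1$ implies $\boldsymbol z\ne\boldsymbol 0$ and $\langle\boldsymbol u,\boldsymbol z/\|\boldsymbol z\|\rangle\ge\sqrt3/2$. For a fixed unit vector $\boldsymbol e$ and $0\le b<1$, one has $\mathbb P(\langle\boldsymbol u,\boldsymbol e\rangle\ge b)\le e^{-mb^2/2}$ [18, Lemma 2.2]. A union bound over the queries and the output proves (b). □

*Proof of Theorem 2.* With probability $1-o(1)$, the censored run makes at most $(1+\delta)\nu KN$ queries. This is automatic for extended protocols. For standard protocols, it follows from Chernoff's bound on the number of successful exchanges.

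Apply Lemma 2 with $M=(1+\delta)\nu N$, using (16) and $(1+\delta)/(1-\delta)\le1+4\delta$. Since (7) or (8) is violated, some gate is unreleased in slot $N$. The lock therefore has an unreleased predecessor in every slot.

By Lemma 3, with probability $1-o(1)$ no query lies in the region of a deleted term. On this event, every censored answer equals the true answer. The true and censored runs then coincide, and the output lies outside the region of the well.

Averaging over the draw, there is a regular instance on which the output lies outside that region with probability $1-o(1)$. By Lemma 1, its excess loss is then at least $1/16-O(1/T)>1/20$. □

### C. Proof of Theorem 3

It suffices to bound $N_{\rm model}$ from above and $N_{\rm loss}$ from below.

*Upper bounds.* Apply Theorem 1 with $A=1+h$ and $\theta=(\log K)/K$. Since $V=p/(qK)$, we have $\gamma\to(1+h)^2$ and

$$W_0=(1+o(1))\frac{\log K}{2\log(1+h)}.$$

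Choose

$$j=\Big\lceil\frac{T\log\gamma+\log(10/\varepsilon^2)}{\log(1/\theta)}\Big\rceil=\frac T{W_0}+O(1).$$

By (5) and Markov's inequality, the final error exceeds $\varepsilon G/L$ with probability at most $1/10$. Stopping the algorithm at the bound (6) adds at most $1/K$ to the failure probability. Furthermore,

$$\sum_iT_i\le\frac{T^2}{2W_0}+O(T).$$

With $B=\lceil\log K\rceil$, the bound (6) is $O(T+T^2/(Q\log K))$. Together with (2), this proves the upper bounds in (i) and (ii).

In regime (iii), take $B=\lceil\sqrt{(T/Q)\log K}\,\rceil$, so that $\log K\ll B\ll T/Q$. Both $T$ and $jB$ are then $o(T^2/(Q\log K))$, and (6) is at most the right-hand side of (11).

*Lower bounds.* For (i), take $\beta=\delta=1/2$ and $C=2c$ in Theorem 2. Both $r$ and $W$ are $\Theta(\log K)$, and $T-c\log K\ge T/2$. Any successful protocol, standard or extended, must satisfy (7) and (8). These give

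$$N\ge\min\Big\{\frac{rT}4,\frac{T^2}{96QW}\Big\}\qquad\text{and}\qquad N\ge\frac{rT}{2W},$$

which imply (9).

For (ii), fix any $\beta\in(0,1)$ and suppose that $N\le rT$. The square root in (7) is $O(\sqrt{QT}\log K)=o(T)$. Hence $N\ge(1-o(1))rT$ for both kinds of protocols. Letting $\beta\to1$ proves (10).

For (iii), the upper bound already shows that $N^*/r=o(T)$, for every fixed $\beta$. Also, $\log T=o(\log K)$ in this regime. Inequality (7), with $\nu=qQ$, yields

$$N^*\ge\frac{(1-o(1))\,T^2}{2(1+4\delta)\,qQW}=(1-o(1))\,\frac{T^2\log(1+(1-\delta)h)}{(1+4\delta)(1+\beta)\,qQ\log K}.$$

Letting $\beta,\delta\to0$ proves (11).

*Convex objectives.* Here the gradient step $\Phi_t$ is non-expansive, so $A=1$. Divide the run into segments of $\lceil\sqrt K\rceil$ rounds, the last one possibly shorter. Apply `RPGA-PL` to each segment, starting from the preceding output, with $Q=1$, $\theta=K^{-1/2}$, and $B=\lceil\log K\rceil$.

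Then $\gamma=1+O(K^{-1/2})$, so the factor $\gamma^{t-1}$ in (5) is bounded within a segment. A constant number of passes makes the root-mean-square error of each segment at most $\varepsilon D/(4T)$. By non-expansiveness and Minkowski's inequality, the final root-mean-square error is at most $\varepsilon D/4$. The error thus exceeds $\varepsilon D$ with probability at most $1/16$.

By (13), the total number of stages is $O(T/\log K)$. The bound (14), applied to all these stages together, gives $O(T)$ slots with probability at least $1-1/K$. This proves (iv). □
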